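# A Short Error Analysis of Successive Elimination with Distributed Players

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the error bound stated in [1] for communication intensive successive elimination. Here $M$ players sample the same $K$ arms, with independent rewards in $[0,1]$ and a unique best arm. Pulls are divided among the players in advance, in the same way for every arm. In each phase every player nominates at least its locally worst arm, and the nominee with the lowest pooled reward is dropped. The proof adds two inequalities, applies Hoeffding's inequality once, and takes a union bound. It raises the constant in the error exponent from about $0.34$ to $2M/(3M-1)>2/3$, and lowers the prefactor from $K^{2M+1}$ to less than $K^{M+2}/2$. For $M=1$ the result is exactly the classical single-player bound.

## 1. INTRODUCTION

- A Web service that runs one experiment in several data centers must find the best alternative without exchanging every observation. The manuscript [1] models this as best arm identification with distributed players, and combines successive elimination (SE) [2] with a truncated form of Fagin's algorithm [3].
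- We take the main theorem of [1] to be its error bound for this $M$-player algorithm (Section 4.2.1 there). Under the same assumptions, Theorem 2 below gives a stronger bound by a shorter argument. Corollary 3 recovers the original bound in full.
- Two other error bounds appear in [1]. Its only numbered theorem is the single-player bound quoted from [2]. This is the case $M=1$ of Theorem 2; our proof then reduces to that of [2], and we claim no simplification of that case. The other is a two-player bound, which is false for the decision rule used to derive it (Section 4.2).
- The pigeonhole step and the union over phases and arms come from Audibert, Bubeck and Munos [2]. Starting from the inequality that defines an empirical minimizer is standard in statistics. For one player, Khair and Komiyama [4] also reduce a rejection event to one linear inequality, by projecting onto a cone. Our contribution is the particular linear statistic, which handles the local nominations and the pooled decision together.
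- Collaborative best arm identification is also studied in [5, 6, 7], with different protocols. We know of no analysis of the nomination protocol other than that of [1].

## 2. PROBLEM SETUP

There are $K\ge2$ arms, $M\ge1$ players and a total budget of $n>K$ pulls. A pull of arm $i$, by any player, returns an independent reward from a distribution $\nu_i$ on $[0,1]$ with mean $\mu_i$. For the analysis we number the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and put $\Delta_i=\mu_1-\mu_i$. The players output a common arm $J_n$, and the error probability is $e_n=\mathbb P(J_n\ne1)$. Define

$$
H_2=\max_{2\le i\le K}\frac{i}{\Delta_i^2},\qquad
\overline{\log}K=\frac12+\sum_{i=2}^K\frac1i,\qquad
\beta=\frac{n-K}{H_2\,\overline{\log}K}.
$$

Let $X_{i,t}$ be the reward of the $t$th pull of arm $i$, counting over all players, and let $X_t=(X_{1,t},\dots,X_{K,t})$. We draw all these independent variables beforehand, including those of pulls that are never made.

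The $t$th pull of every arm is assigned to a player $m(t)$ fixed in advance. The analysis in [1] uses equal shares, which is the case of a cyclic assignment with pull counts divisible by $M$. We allow any fixed assignment.

## 3. BACKGROUND AND PREVIOUS RESULTS

### 3.1 Successive Elimination Algorithm

SE, called Successive Rejects in [2], uses the pull counts

$$
n_k=\left\lceil\frac{n-K}{(K+1-k)\,\overline{\log}K}\right\rceil,\qquad k=1,\dots,K-1 .
$$

- Start from the set $A_1$ of all arms.
- In phase $k$, bring every arm of $A_k$ up to $n_k$ pulls. Form $A_{k+1}$ by dropping an arm with the lowest total reward.
- Output the arm left in $A_K$.

The definitions of $n_k$ and $H_2$ give

$$
n_k\Delta_l^2\ \ge\ \frac{l}{K+1-k}\,\beta\ \ge\ \beta\qquad\text{for all } l\ge K+1-k. \tag{1}
$$

**Theorem 1** ([2]) *With one player, SE satisfies $e_n\le\frac{K(K-1)}2e^{-\beta}$.*

The quotation in [1] prints $\log K$ for the $\overline{\log}K$ of [2]. We do not use Theorem 1 in any proof.

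### 3.2 Fagin's Algorithm and the Previous Bound

Fagin's algorithm [3] finds the item with the lowest total score when the scores are spread over several sorted lists. It collects candidates from the heads of the lists and computes totals for those candidates only. In [1] it selects the arm to drop, with each list cut off after at most $L$ entries. The bound stated there is, for every $\alpha\ge2$,

$$
e_n\le 2K^2e^{-2\beta/\alpha^2}+K^{2M+1}e^{-(1-1/\alpha)^2\beta}. \tag{2}
$$

The choice $\alpha=1+\sqrt2$ equates the two exponents and gives the final form

$$
e_n=O\!\left(K^{2M+1}\exp\left(-\frac{0.34\,n-K}{H_2\,\overline{\log}K}\right)\right). \tag{3}
$$

### 3.3 Hoeffding's Inequality

The only external result needed for Theorem 2 is the following form of [8, Theorem 2]. Let $Y_r$ be finitely many independent variables in $[0,1]$, and let $Z=\sum_r a_rY_r$ with fixed real coefficients, not all zero. Then for $x>0$,

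$$
\mathbb P(Z-\mathbb EZ\ge x)\le\exp\left(-\frac{2x^2}{\sum_r a_r^2}\right). \tag{4}
$$

## 4. ANALYSIS

### 4.1 Communication Intensive Successive Elimination

Fix $L\ge1$. Phase $k$ of the algorithm of [1] runs as follows, with ties broken arbitrarily.

- The players bring every arm of $A_k$ up to $n_k$ pulls in total.
- Each player sorts $A_k$ by its own reward totals, worst first. It broadcasts an initial part of this list, containing at least one and at most $L$ arms. The broadcast arms form the candidate set $B_k$.
- The players exchange their totals for the candidates. They drop an arm $i\in B_k$ with the lowest pooled total $\sum_{t\le n_k}X_{i,t}$.

#### 4.1.1 Error Probability Analysis

**Theorem 2** *In the setup of Section 2, for all $M\ge1$ and $L\ge1$, this algorithm satisfies*

$$
e_n\le\frac{K(K-1)}2\,\bigl(K^M-K+1\bigr)\exp\left(-\frac{2M}{3M-1}\,\beta\right).
$$

*Proof.* Let $u_1,\dots,u_K$ be the standard basis of $\mathbb R^K$. For a phase $k$, an arm $l\ge K+1-k$ and a tuple of arms $\mathbf j=(j_1,\dots,j_M)$, put

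$$
v_t=u_{j_{m(t)}},\qquad p=\frac1{n_k}\sum_t v_t,\qquad
Z_{k,l,\mathbf j}=\sum_t\langle u_l-u_1+p-v_t,\;X_t\rangle ,
$$

where all sums run over $1\le t\le n_k$.

*An error makes some $Z_{k,l,\mathbf j}$ nonnegative.* Suppose arm 1 is dropped in phase $k$. Since $|A_k|=K+1-k$, some $l\in A_k$ has $l\ge K+1-k$. Let $j_m$ be the first arm broadcast by player $m$. Then

$$
\sum_t\langle v_t,X_t\rangle\le\sum_t\langle u_l,X_t\rangle
\qquad\text{and}\qquad
\sum_t\langle u_1,X_t\rangle\le\sum_t\langle p,X_t\rangle .
$$

The first inequality holds player by player, because $j_m$ is worst in $A_k$ on the pulls of player $m$. The second holds because arm 1 has the lowest pooled total in $B_k$, and $p$ is a probability vector supported on $B_k$. Adding them gives $Z_{k,l,\mathbf j}\ge0$.

*Each $Z_{k,l,\mathbf j}$ is rarely nonnegative.* Now fix any triple $(k,l,\mathbf j)$, without conditioning on the run of the algorithm. The coefficients are then deterministic, and $l\ne1$. Since $\sum_t(p-v_t)=0$, we have $\mathbb EZ_{k,l,\mathbf j}=-n_k\Delta_l$ and

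$$
\sum_t\|u_l-u_1+p-v_t\|^2=2n_k+\sum_t\|v_t-p\|^2=n_k\bigl(3-\|p\|^2\bigr)\le n_k\Bigl(3-\frac1M\Bigr).
$$

The last step holds because the probability vector $p$ has at most $M$ nonzero entries. By (4) and (1),

$$
\mathbb P(Z_{k,l,\mathbf j}\ge0)\le\exp\left(-\frac{2n_k\Delta_l^2}{3-1/M}\right)\le\exp\left(-\frac{2M}{3M-1}\,\beta\right).
$$

*Union bound.* There are $\sum_{k=1}^{K-1}k=K(K-1)/2$ pairs $(k,l)$. For each pair, the $K$ constant tuples $\mathbf j$ all have $v_t=p$ and give the same statistic. Each pair therefore contributes at most $K^M-K+1$ distinct statistics. ∎

**Corollary 3** *Under the same assumptions, Theorem 1 holds, (3) holds with implied constant 1, and (2) holds for every $\alpha\ge2$.*

*Proof.* For $M=1$ the algorithm is SE, and Theorem 2 reads exactly as Theorem 1. For every $M$, Theorem 2 gives

$$
e_n\le K^{M+2}e^{-2\beta/3}. \tag{5}
$$

This implies (3), since $M+2\le2M+1$ and $\frac23(n-K)\ge0.34\,n-K$.

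If $2\le\alpha\le5$, then $(1-1/\alpha)^2<2/3$, so the second term of (2) already exceeds the right side of (5). Let $\alpha>5$. If $e^\beta\le K^{2M}$, that second term is at least 1. Otherwise $K^M<e^{\beta/2}$, so (5) gives $e_n\le K^2e^{-\beta/6}$, which is below the first term of (2). ∎

#### 4.1.2 Comparison and Numerical Evaluation

The argument in [1] separates two kinds of failure: an inaccurate pooled average, and a candidate set that contains only good arms. It needs a threshold $\alpha$, three auxiliary events, two concentration estimates, a product over the players and a final balancing of $\alpha$. In the proof above, the means of the nominated arms cancel in $\mathbb EZ_{k,l,\mathbf j}$. There is thus no need to classify nominees as good or bad, and one estimate suffices.

The cancellation also avoids a gap in [1]. Put $\delta=\Delta_{K+1-k}/\alpha$. Outside the failure events used there, some candidate has gap at least $\delta$, and every pooled average is within $\delta$ of its mean. That accuracy guarantees that arm 1 beats the candidate only when the gap exceeds $2\delta$. Corollary 3 shows that (2) is true nonetheless.

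For a numerical comparison, take the test instance of [1], with one arm of mean $0.5$ and nineteen of mean $0.4$. The table gives the approximate budget at which each bound reaches $0.01$.

| Players | Bound (2), $\alpha=1+\sqrt2$ | Theorem 2 |
|---|---|---|
| 2 | 354,000 | 122,000 |
| 5 | 678,000 | 215,000 |

### 4.2 Simple Distributed Successive Elimination

This section is independent of the proof above. It explains why we do not reprove the remaining error bound of [1].

Two players run SE separately, with $n/2$ pulls each. Each reports its winner together with its own average for that arm, and the report with the higher average is chosen. For this rule, equation (4) of [1] asserts

$$
e_n\le\frac{3K^2(K-1)^2}{4}\exp\left(-\frac{n-2K}{H_2\,\overline{\log}K}\right). \tag{6}
$$

Take two Bernoulli arms with means $0.6$ and $0.3$, and $n=4s+4$ with $s$ odd. Each player pulls each arm $s$ times, and the right side of (6) is $3e^{-0.18s}<3(0.84)^s$. Reading $\ln K$ for $\overline{\log}K$ only makes it smaller.

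Suppose both players see $(s-1)/2$ successes on arm 1, and the second player sees $(s+1)/2$ successes on arm 2. The second player then reports arm 2 with an average above $1/2$, while any report of arm 1 has an average below $1/2$. The decision is wrong. Since $\binom{s}{(s\pm1)/2}\ge2^s/(s+1)$,

$$
e_n\ \ge\ \frac{8^s}{(s+1)^3}\cdot\frac23\,(0.24)^s\cdot\sqrt{\frac37}\,(0.21)^{s/2}\ \ge\ \frac{0.4\,(0.87)^s}{(s+1)^3}.
$$

This contradicts (6) for large $s$. The example does not address the variant, also described in [1], that pools both players' rewards for the reported arms.

## 5. CONCLUDING REMARKS

Dropping the best arm forces one of a short list of linear statistics to be nonnegative. Each statistic has the same mean as the two-arm comparison in the centralized analysis, and the sum of its squared coefficients grows only from $2n_k$ to less than $3n_k$. For fixed $K$ and $M$, one nomination per player and phase therefore retains more than two thirds of the exponent of Theorem 1.

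The proof uses only the first arm that each player broadcasts. We do not know whether the constant $2M/(3M-1)$ is optimal for $M\ge2$, or how the best constant depends on $L$.
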